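# Kernel combined classifiers for large ensembles: the exact limit of leave-one-out selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Hamming-kernel combined classifier in which the leave-one-out error selects both the kernel and the committee of classifiers to be combined. Suppose that there are $G$ candidate committees, $\ell$ observations for combining, and kernels with $Q$ unit steps. We prove that the selected rule is asymptotically optimal, uniformly over distributions and committee sizes, if and only if $\log G=o(\ell^{1/(Q+1)}\log\ell)$. Near this threshold we determine the worst-case excess error up to constants. In particular, with the window kernel one may search all subsets of $o(\sqrt\ell\log\ell)$ classifiers.

**Keywords:** Combined classifier, Hamming distance, deleted estimate, ensemble selection, anti-concentration.

## 1 Introduction

This article concerns the combination of a large number of classifiers. One approach classifies a new point by a vote among the observations that received similar predictions from the individual classifiers. Such rules are of two kinds. Those of Mojirsheibani (1999) and Balakrishnan and Mojirsheibani (2015) require all predictions to agree. Those of Cholaquidis et al. (2016), Mojirsheibani and Kong (2016), and Mojirsheibani and Pouliot (2021) tolerate some disagreement, and the amount must then be chosen. Cholaquidis et al. use a window in the Hamming distance and leave the validity of cross-validation open.

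Our starting point is Theorem 2 of Mojirsheibani and Kong (2016). There a bandwidth is chosen by resubstitution, and the resulting rule is shown to be asymptotically as good as the best combination of $M$ classifiers. The number $M$ is fixed, and two assumptions are made on the individual classifiers: the cell counts diverge, and the error of the best combination converges. A remark extends the argument to $M=o(\log n)$. A logarithmic restriction is unavoidable for resubstitution, as Example A below shows.

We replace resubstitution by the deleted (leave-one-out) estimate, and we let it also decide which classifiers to combine. This criterion was studied for discrete data by Tutz (1986); see also Devroye et al. (1996, Chs. 24–25). For a single rule of the type considered here, the deleted estimate has mean squared error $O(\ell^{-1/2})$ (Devroye and Wagner, 1979). Chebyshev's inequality then justifies a choice among $o(\sqrt\ell)$ rules. The exponential bounds of Celisse and Mary-Huard (2018), Azadkia (2019), and Avelin and Viitasaari (2022) have constants that depend on the dimension, or require smoothness that a majority vote lacks.

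For the window kernel we show that $\exp\{o(\sqrt\ell\log\ell)\}$ committees of arbitrary size can be compared, and that this is the exact limit. Each additional step in the kernel lowers the limit by a power of $\ell$. We also obtain asymptotic optimality without the two assumptions above.

Section 2.1 defines the classifier and states the results, the main one being Theorem 2. Section 2.2 gives two examples. The proofs are in Section 3.

## 2 The proposed kernel combined classifier

### 2.1 Methodology

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be iid in $\mathbb R^d\times\{0,1\}$, and put $\varepsilon_i=2Y_i-1$. The first $m$ observations form $\mathbb D_m$, and the remaining $\ell=n-m\ge2$ form $\mathbb D_\ell$. A finite pool of classifiers is built from $\mathbb D_m$ in any manner.

A *committee* $S$ is a nonempty subset of the pool. Let $\boldsymbol\psi_S(\mathbf x)\in\{0,1\}^S$ be its vector of predictions, and let $d_S(\mathbf x,\mathbf x')$ be the Hamming distance between $\boldsymbol\psi_S(\mathbf x)$ and $\boldsymbol\psi_S(\mathbf x')$. Fix a list $\mathcal S$ of $G$ committees and a family $\mathcal K$ of kernels $K:\{0,1,\dots\}\to[0,\infty)$. Let $\Phi$ be the class of rules

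$$\phi_{S,K}(\mathbf x)=I\Big\{\sum_{i=m+1}^n\varepsilon_iK\big(d_S(\mathbf x,\mathbf X_i)\big)>0\Big\},\qquad S\in\mathcal S,\ K\in\mathcal K.\tag{1}$$

Write $\phi^{(i)}$ for the rule obtained by omitting the $i$-th term of the sum. The proposed classifier $\hat\phi_n$ is any measurable minimizer over $\Phi$ of the deleted estimate

$$\hat{\mathcal R}^{D}(\phi)=\frac1\ell\sum_{i=m+1}^nI\{\phi^{(i)}(\mathbf X_i)\ne Y_i\}.$$

Call a positive multiple of $I\{d=0\}$ a *matching kernel*. The class of Mojirsheibani and Kong has $G=1$ and $\mathcal K=\{K(\cdot/h):h\ge0\}$, and it contains a matching kernel at $h=0$. Define

$$\mathcal R_m(\phi)=P\{\phi(\mathbf X)\ne Y\mid\mathbb D_m\},\qquad \mathcal R^*(S)=\min_{f:\{0,1\}^S\to\{0,1\}}P\{f(\boldsymbol\psi_S(\mathbf X))\ne Y\mid\mathbb D_m\},$$

and $\mathcal R(\phi)=E\mathcal R_m(\phi)$. Small committees can be handled by standard arguments.

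**Theorem 1** *If $\mathcal K$ contains a matching kernel and every committee has at most $s$ members, then*

$$\mathcal R_m(\hat\phi_n)\le\min_{S\in\mathcal S}\mathcal R^*(S)+2\sqrt{(2^s+\log G)/\ell}.$$

This bound is useless when $2^s\ge\ell$, which is when smoothing is most needed. Our main result does not involve the sizes of the committees.

For a fixed integer $Q\ge1$, let $\mathcal K_Q$ be the family of all nonincreasing kernels with values in $\{0,1,\dots,Q\}$. Thus $\mathcal K_1$ consists of the windows $I\{d\le h\}$. The family $\mathcal K_Q$ contains, at every bandwidth, any nonincreasing kernel rounded to $Q$ levels.

**Theorem 2** *Put $\rho=\log G/\log\ell$ and $\Delta=\mathcal R_m(\hat\phi_n)-\inf_{\phi\in\Phi}\mathcal R_m(\phi)$. There are an absolute constant $c>0$ and a constant $C$, depending only on $Q$, such that the following hold.*

*(i) If $\mathcal K\subseteq\mathcal K_Q$, then for every distribution, every pool and every list of $G$ committees,*

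$$\Delta\le C\sqrt{\rho^{\,Q+1}/\ell}+C\ell^{-c}.$$

*(ii) If $\mathcal K=\mathcal K_Q$, $\ell\ge C$ and $\rho\ge\log^2\ell$, then there are a distribution, a pool and a list of $G$ committees for which*

$$\Delta\ge C^{-1}\min\Big\{1,\sqrt{\rho^{\,Q+1}/\ell}\Big\}.$$

*Consequently, for $\mathcal K=\mathcal K_Q$, the worst-case value of $\Delta$ tends to zero if and only if*

$$\log G=o\big(\ell^{1/(Q+1)}\log\ell\big).$$

The competing rules in Theorem 2 use all of $\mathbb D_\ell$. No observations are set aside for the selection.

We next compare $\hat\phi_n$ with classifiers trained on all $n$ observations. Let $\hat\psi_{k,1},\dots,\hat\psi_{k,M_k}$ be built from the first $k$ observations, where $M_k$ is nondecreasing. Let $\phi_k^*$ be the Boolean combination of them with the smallest error $\mathcal R$.

Take as the pool all $\hat\psi_{k,j}$ with $k\le m$, and as committees all nonempty sets whose members share the same $k$. The idea of comparing classifiers trained on initial segments of the data is borrowed from monotone learning (Bousquet et al., 2022).

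**Corollary 1** *Let $m,\ell\to\infty$, and let $\mathcal K$ contain a matching kernel. Suppose that either*

*(a) $2^{M_m}+\log m=o(\ell)$, or*

*(b) $\mathcal K\subseteq\mathcal K_Q$ and $M_m+\log m=o(\ell^{1/(Q+1)}\log\ell)$.*

*Then, for every distribution and all individual classifiers,*

$$\limsup_{n\to\infty}\{\mathcal R(\hat\phi_n)-\mathcal R(\phi_n^*)\}\le0,\qquad \limsup_{n\to\infty}\max_{j\le M_n}\{\mathcal R(\hat\phi_n)-\mathcal R(\hat\psi_{n,j})\}\le0.\tag{2}$$

*Under (b), moreover, uniformly over distributions and individual classifiers,*

$$\mathcal R_m(\hat\phi_n)\le\inf_{\phi\in\Phi}\mathcal R_m(\phi)+o(1)\le\min_{S\in\mathcal S}\Big\{\mathcal R^*(S)+\sqrt{2^{|S|}/\ell}\Big\}+o(1).\tag{3}$$

The statements in (2) are the optimality properties of Mojirsheibani and Kong, with no assumption on the individual classifiers. They are one-sided because $\hat\phi_n$ may be strictly better than $\phi_n^*$. The convergence in (2) is for each fixed distribution. The uniform guarantee is (3), and it rests on Theorem 2.

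### 2.2 Examples

*Example A.* [Resubstitution fails with logarithmically many classifiers.]

Let $\xi$ be a fair bit, and let $Y=\xi$ with probability $3/4$. Take one committee of $M>2b$ classifiers, where $b=\lceil\log_2\ell\rceil$. Of these, $M-b$ predict $\xi$. The others report $b$ further coordinates of $\mathbf X$, which are independent fair bits. The best classifier and the best combination both have error $1/4$.

The window of radius $b$ takes a vote among the observations that share the value of $\xi$, so its error tends to $1/4$. By Theorem 2(i), so does the error of $\hat\phi_n$ with $\mathcal K=\mathcal K_1$, however large $M$ is.

Now minimize the resubstitution error over any family that contains a matching kernel. That kernel minimizes this error among all functions of $\boldsymbol\psi_S$. Hence every minimizer reproduces the label in each cell of $\boldsymbol\psi_S$ that holds exactly one observation.

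Put $\lambda=\ell/2^{b+1}\in(1/4,1/2]$. A new point falls in such a cell with probability at least $\lambda(1-\lambda)\ge3/16$. The label in that cell differs from $\xi$ with probability $1/4$, in which case the conditional error is $3/4$ instead of $1/4$. The error of the resubstitution rule is therefore at least $1/4+3/128$.

*Example B.* [How a deleted label can return.]

Put $k=Q+1$, and give each observation a tag $T_i\in\{1,\dots,v\}^k$ that is independent of its label. Suppose that two distinct observations with tags $t,t'$ receive the kernel weight

$$w(t,t')=Q-\#\{a:t_a=t'_a\}+I\{t=t'\}\in\{0,\dots,Q\}.\tag{4}$$

Call the tags *balanced* if, for every coordinate $a$ and value $u$, the two classes contain equally many observations with $T_{ia}=u$. Since $w(t,t)=0$, balance implies

$$\sum_{j\ne i}\varepsilon_jw(T_i,T_j)=\sum_j\varepsilon_jw(T_i,T_j)=\Gamma(T_i),\qquad\text{where }\ \Gamma(t)=\sum_j\varepsilon_jI\{T_j=t\}.\tag{5}$$

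The sum $\Gamma(T_i)$ includes $\varepsilon_i$. The deleted estimate has thus become the resubstitution error of a histogram with $v^k$ cells, and its optimism is of order $\sqrt{v^k/\ell}$. Balance imposes only $kv$ conditions, so it occurs among $\ell^{O(v)}$ independent committees. This is the source of the rate in Theorem 2.

**Remarks.**

(i) Theorem 2 is restricted to step kernels. For an unrounded Gaussian kernel we have only Theorem 1 and case (a) of Corollary 1.

(ii) The exponent $c$ given by the proof is very small and has not been optimized. The two bounds in Theorem 2 agree up to constants whenever $\rho^{Q+1}\ge\ell^{1-2c}$.

(iii) The lower bound uses a large pool and a particular list of committees. For the list of all subsets of $M$ classifiers, with $Q=1$, we prove that $M=o(\sqrt\ell\log\ell)$ is sufficient but do not prove that it is necessary.

(iv) Part (ii) concerns the deleted estimate and is not a minimax bound. A second data split permits $\log G=o(\ell)$, with competitors built from only part of $\mathbb D_\ell$ (Devroye et al., 1996, Ch. 22).

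## 3 Appendix

We condition on $\mathbb D_m$ except in the proof of Corollary 1. Constants denoted by $C$ depend only on $Q$. We use four known inequalities.

**(F1)** (Esseen, 1968.) If the $\xi_i$ are independent, the $\xi_i'$ are independent copies, and $\lambda>0$, then

$$\sup_xP\Big\{x\le\sum_i\xi_i\le x+\lambda\Big\}\le C\Big(\sum_iE\min\{1,(\xi_i-\xi'_i)^2/\lambda^2\}\Big)^{-1/2}.$$

**(F2)** (Rudelson and Vershynin, 2015.) Let $\xi$ have independent coordinates with $\sup_xP\{|\xi_i-x|\le t\}\le p$. If $\Pi$ is an orthogonal projection of rank $d$, then $P\{\|\Pi\xi\|\le t\sqrt d\}\le(Cp)^d$.

**(F3)** (Tropp, 2012.) Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $a$. If the sum has mean $\mu I$, then its least eigenvalue is at most $\mu/2$ with probability at most $de^{-\mu/(8a)}$.

**(F4)** (Finner, 1992.) Let the $f_p\ge0$ be functions of independent variables. If each variable enters at most $\nu$ of them, where $\nu\ge1$, then $E\prod_pf_p\le\prod_p(Ef_p^\nu)^{1/\nu}$.

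**PROOF OF THEOREM 1**

By Hoeffding's lemma, for $H$ fixed classifiers and $j$ observations, the largest one-sided difference between true and empirical error has mean at most $\sqrt{\log H/(2j)}$. A matching kernel $K_0$ minimizes the empirical error over the $2^{2^{|S|}}$ functions of $\boldsymbol\psi_S$. Taking $j=\ell$ and $j=\ell-1$ gives

$$\max\big\{\mathcal R_m(\phi_{S,K_0}),\ E\hat{\mathcal R}^D(\phi_{S,K_0})\big\}\le\mathcal R^*(S)+\sqrt{2^{|S|}/\ell}.\tag{6}$$

Since $K(0)\ge0$, restoring an observation's own vote cannot turn a correct decision into an error. Hence the deleted estimate of any rule (1) is at least its resubstitution error. As $\hat\phi_n$ is one of at most $G2^{2^s}$ fixed classifiers,

$$\mathcal R_m(\hat\phi_n)\le E\hat{\mathcal R}^D(\hat\phi_n)+\sqrt{(2^s+\log G)/\ell}.$$

The minimizing property of $\hat\phi_n$ and (6) complete the proof. □

**PROOF OF THEOREM 2**

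*Part (i).* The main step is the following inequality, whose proof closes this section.

**Lemma 1** *Let $A$ be an $N\times N$ matrix with zero diagonal and entries in $\{0,\dots,Q\}$. Let $\theta\in\mathbb R^N$, let $\sigma$ be uniform on $\{-1,1\}^N$, and put $V=A\sigma-\theta$. For every $\rho\ge1$, with probability at least $1-N^{-\rho}$,*

$$\sum_{p=1}^N\sigma_pI\{V_p>0\}\le C\sqrt{N\rho^{\,Q+1}}+CN^{1-c},\qquad c=10^{-14}.$$

Take $N=2\ell$ fresh observations, indexed by $1,\dots,N$, and an independent $\sigma$. The event $\mathcal B=\{\sum_p\sigma_p=0\}$ has probability at least $1/(N+1)$. Given $\mathcal B$, the observations with $\sigma_p=1$ may be regarded as $\mathbb D_\ell$, and the others as an independent test sample.

For a pair $(S,K)$, put $w_{pq}=K(d_S(\mathbf X_p,\mathbf X_q))$. Let $\chi_p$ indicate that the vote $\sum_{q\ne p}\varepsilon_qw_{pq}(1+\sigma_q)/2$ classifies observation $p$ correctly. On $\mathcal B$,

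$$\frac1\ell\sum_p\sigma_p\chi_p=(\text{test error of }\phi_{S,K})-\hat{\mathcal R}^D(\phi_{S,K}).\tag{7}$$

Fix the observations, a class $y$, and the signs in the other class. The votes are integers, so for $Y_p=y$ there are constants $\theta_p$ such that

$$\chi_p=I\Big\{\sum_{q\ne p:\,Y_q=y}w_{pq}\sigma_q>\theta_p\Big\}.$$

Lemma 1 therefore applies to each class, after padding the matrix with zeros and giving the added rows positive thresholds.

As $(S,K)$ varies, at most $G(N^2+1)^Q$ matrices $(w_{pq})$ arise. Apply the lemma with $\rho+3Q+4$ in place of $\rho$, take a union bound, and condition on $\mathcal B$. With conditional probability at least $1-1/N$, the quantity (7) is at most $C\sqrt{\rho^{Q+1}/\ell}+C\ell^{-c}$ for all $(S,K)$ simultaneously. Taking expectations,

$$\mathcal R_m(\hat\phi_n)\le\inf_{\phi\in\Phi}E\hat{\mathcal R}^D(\phi)+C\sqrt{\rho^{\,Q+1}/\ell}+C\ell^{-c}.\tag{8}$$

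It remains to show that $E\hat{\mathcal R}^D(\phi)\le\mathcal R_m(\phi)+C/\sqrt\ell$, a stability bound of the type proved by Devroye and Wagner (1979). Given $\mathbf X$, the terms $\xi_1,\dots,\xi_\ell$ of the sum in (1) are iid integers in $[-Q,Q]$. Put $Z=\xi_1+\dots+\xi_{\ell-1}$. Deleting the last term changes the decision only if $\xi_\ell\ne0$ and $|Z|\le Q$.

Let $1-\eta$ be the mass of the largest atom of $\xi_1$. By (F1), $P\{|Z|\le Q\}\le C/\sqrt{\ell\eta}$. This suffices if $\eta\ge1/(4Q)$. It also suffices if that atom is at zero, since then $P\{\xi_\ell\ne0\}=\eta$. In the remaining case $|E\xi_1|\ge1-\eta-Q\eta\ge1/2$, and Chebyshev's inequality gives $P\{|Z|\le Q\}\le C/\ell$. Together with (8), this proves part (i).

*Part (ii).* All limits below are as $\ell\to\infty$, uniformly in $\rho\ge\log^2\ell$. Put

$$k=Q+1,\qquad v=\big\lfloor\min\{(\rho-2)/k,\ \ell^{1/k}\}\big\rfloor,\qquad\gamma=\tfrac1{100}\sqrt{v^k/\ell}.$$

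Then $v/\log\ell\to\infty$ and $\gamma\sqrt\ell\to\infty$. It suffices to prove that $\Delta\ge\gamma/2$.

Let $Y$ be a fair bit and let $\mathbf X=(\psi_0,U,T^1,\dots,T^{G-1})$, where:

- $\psi_0$ is $Y$ flipped with probability $1/2-\gamma$;
- $U$ is uniform on $\{1,\dots,\ell^3\}$;
- each $T^g$ equals a null symbol with probability $1/2$, and is otherwise uniform on $\{1,\dots,v\}^k$.

The variables $U,T^1,\dots,T^{G-1}$ and the pair $(\psi_0,Y)$ are independent. Since $\mathbf X$ has finitely many values, it can be coded as a point of $\mathbb R^d$.

Committee $0$ consists of $\psi_0$. Committee $g\ge1$ consists of functions of $\omega=(U,T^g)$, defined as follows. Give each pair $\omega\ne\omega'$ the weight $w$ in (4), with $w=0$ if either tag is null. Include $w$ copies of the indicator of $\{\omega,\omega'\}$. Then add indicators of single points until every $\omega$ receives the same number $n_*>Q$ of ones.

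Distinct points are now at Hamming distance $2n_*-2w$. Hence the kernel $\sum_{a=1}^QI\{d\le2n_*-2a\}$, which belongs to $\mathcal K_Q$, produces the weights $w$. Every rule based on a committee $g\ge1$ has error exactly $1/2$.

Let $n_1$ be the number of labels equal to $1$ in $\mathbb D_\ell$. With probability at least $3/4-o(1)$, we have $|n_1-\ell/2|\le\sqrt\ell$ and the observed values of $U$ are distinct. Condition on such labels and values of $U$, and fix $g\ge1$.

By the de Moivre–Laplace theorem, with probability at least $1/(C\ell)$ each class has exactly $b=\lfloor\ell/4\rfloor$ non-null tags. Condition on this too. The two classes then have iid vectors of coordinate counts, with at most $\ell^{kv}$ possible values. By the Cauchy–Schwarz inequality, the non-null tags are balanced with probability at least $\ell^{-kv}$.

Each $\Gamma(t)$ is a sum of $b$ iid symmetric variables with values in $\{-1,0,1\}$. Its variance $s^2$ is at least $bv^{-k}\ge1/5$, and its fourth moment is at most $3s^4+s^2\le8s^4$. Hölder's inequality gives $E|\Gamma(t)|\ge s/\sqrt8$. Therefore

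$$E\sum_t|\Gamma(t)|\ge\sqrt{\ell v^k/40}\ge15\gamma\ell.$$

Changing one tag changes the sum by at most $2$. By the bounded differences inequality,

$$P\Big\{\sum_t|\Gamma(t)|<6\gamma\ell\Big\}\le e^{-v^k/C}=o(\ell^{-kv}).$$

If the tags are balanced, then (5) shows that the number of deleted errors is

$$(n_1-b)+\Big(b-\tfrac12\sum_t|\Gamma(t)|\Big),$$

where the first term comes from the null tags. Hence, with probability at least $\ell^{-kv-1}/C$, committee $g$ contains a rule whose deleted estimate is at most $1/2+\ell^{-1/2}-3\gamma<1/2-2\gamma$. These events are conditionally independent over $g$, and $G\ge\ell^{kv+2}$. So one of them occurs with conditional probability tending to one.

A rule based on committee $0$ is one of four functions of $\psi_0$, each with error at least $1/2-\gamma$. Its deleted estimate is at least its resubstitution error. With probability tending to one, all four resubstitution errors are at least $1/2-2\gamma$.

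It follows that a committee $g\ge1$ is selected with probability at least $3/4-o(1)$. By (6), $\inf_{\Phi}\mathcal R_m\le1/2-\gamma+\sqrt{2/\ell}$. Thus $\Delta\ge(3/4-o(1))\gamma$, which proves part (ii).

The last assertion of the theorem follows from (i) and from (ii) applied along a subsequence. □

**PROOF OF COROLLARY 1**

Here $G\le m2^{M_m}$, so (3) follows from Theorem 2(i) and (6).

Fix $k$, and let $S_k=\{\hat\psi_{k,1},\dots,\hat\psi_{k,M_k}\}$. Then $E\mathcal R^*(S_k)\le\mathcal R(\phi_k^*)$. Theorem 1 in case (a), or (3) in case (b), gives $\limsup_n\mathcal R(\hat\phi_n)\le\mathcal R(\phi_k^*)$. Hence $\limsup_n\mathcal R(\hat\phi_n)\le\inf_k\mathcal R(\phi_k^*)$. This implies (2), because for all $n$ and $j$,

$$\inf_k\mathcal R(\phi_k^*)\le\mathcal R(\phi_n^*)\le\mathcal R(\hat\psi_{n,j}).\qquad\square$$

**PROOF OF LEMMA 1**

We first approximate most rows of $A$ by combinations of a few rows, with an accuracy tied to the margins $|V_p|$. Once the votes of those few rows are fixed, $\sigma_p$ can act on its own vote through the diagonal of the approximation. A rank argument then limits this effect.

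Three of the tools come from other work. Step 1 removes columns in the manner of Dunagan and Vempala (2004). Step 2 combines Hölder's inequality with (F2), as Ferber et al. (2018) do. Step 5 uses the polynomial and trace arguments for rank described by Alon (2009).

We may assume that $N$ is large in terms of $Q$ and that $\rho\le N^{0.55}$, since otherwise the bound is trivial. We may also assume that every $\theta_p$ is a half-integer, so that $|V_p|\ge1/2$. Put

$$r=\lceil(\rho+1)/c\rceil\le N^{0.6}.$$

*Step 1: deterministic approximations.* Fix $\epsilon\in\{10^{-2},10^{-6}\}$ and a set $R$ of fewer than $r$ rows of $A$, with span $W$. The *leverage* of a column $q$, for a subspace and a set of columns $\mathcal C\ni q$, is the supremum of $x_q^2/\sum_{j\in\mathcal C}x_j^2$ over the subspace, with $0/0=0$. All choices below are made by fixed rules.

Delete columns one at a time, as long as some remaining column has leverage above $N^{-1/4}$ for $W$. Let $J(R)$ be the set of deleted columns.

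To bound its size, consider the integer lattice generated by the rows in $R$ on the remaining columns. Its covolume is initially at most $(Q\sqrt N)^r$ and is always at least $1$. Deleting a column of leverage $\lambda<1$ multiplies the covolume by $\sqrt{1-\lambda}$. Deleting a column of leverage $1$ lowers the rank and divides the covolume by a positive integer. Therefore

$$|J(R)|\le r+rN^{1/4}\log(Q^2N)\le N^{0.9}.$$

For each row $A_p$, start with $U_p=\{p\}$. Let $L_p\in W$ be a least squares fit to $A_p$ on the columns outside $J(R)\cup U_p$. Put $D_p=A_p-L_p$, and let $\tau_p$ be the Euclidean norm of $D_p$ on those columns. If $\tau_p>1/N$ and one of those columns has $D_{pq}^2>N^{-\epsilon}\tau_p^2$, add it to $U_p$ and refit. Otherwise stop.

Each addition multiplies $\tau_p^2$ by at most $1-N^{-\epsilon}$, so the final set satisfies $|U_p|\le N^{2\epsilon}$. On the columns outside $J(R)\cup U_p$, the leverages for $W$ are then at most $2N^{-1/4}$. If $\tau_p>1/N$, adjoining $A_p$ to $W$ increases the leverage of column $q$ by $D_{pq}^2/\tau_p^2$. In that case,

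$$\text{all leverages for }W+\mathbb RA_p\text{ on the columns outside }J(R)\cup U_p\text{ are at most }2N^{-\epsilon}.\tag{9}$$

*Step 2: few rows have small margins.* Put $\alpha=\epsilon^2/100\ge c$. Call $p$ *critical* for $R$ if

$$\tau_p>1/N\qquad\text{and}\qquad|V_p|\le\max\{N^\alpha,\ N^{-\epsilon}\tau_p\}.$$

We claim that

$$P\{\text{every }R\text{ with }|R|<r\text{ has more than }N^{1-\alpha}\text{ critical rows}\}\le N^{-\alpha r}\le N^{-\rho-1}.\tag{10}$$

Call $(p_1,\dots,p_r)$ a *critical sequence* if each $p_i$ is critical for $\{p_1,\dots,p_{i-1}\}$. Fix a sequence, and let $\tau_{(i)}$ be the value of $\tau_{p_i}$ for $\{p_1,\dots,p_{i-1}\}$. These numbers are deterministic. To bound the probability that the sequence is critical, we may suppose that they all exceed $1/N$. Let $\hat A$ be the $r\times N$ matrix with rows $N^\epsilon A_{p_i}/\tau_{(i)}$, and denote its columns by $a_q$.

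Choose an even integer $b\in[N^{\epsilon/2},2N^{\epsilon/2}]$, and assign the columns independently and uniformly to $b$ blocks. For each $i$, take an orthonormal basis of the subspace in (9), and let $z_q$ be the vector of its $q$-th coordinates. Then $\sum_qz_qz_q^\top=I$ and $\|z_q\|^2\le2N^{-\epsilon}$.

By (F3), a given block retains at least the fraction $1/(2b)$ of the squared norm of every vector in that subspace, except with probability $N\exp(-N^{\epsilon/2}/32)$. By a union bound, some partition $B_1,\dots,B_b$ has this property for all blocks and all $i$. Fix such a partition, and let $\hat A_j$ be the restriction of $\hat A$ to $B_j$.

Each row of $\hat A_j$ is at distance at least $N^\epsilon/\sqrt{2b}\ge N^{\epsilon/2}$ from the span of the preceding rows. The product of the singular values of $\hat A_j$ is therefore at least $N^{\epsilon r/2}$. Each of them is at most $QN^{1+\epsilon}\sqrt{rN}\le N^3$. Hence at least $d=\lceil\epsilon r/6\rceil$ of them are at least $1$.

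Let $g$ be a standard Gaussian vector in $\mathbb R^r$. Let $\xi$ have independent coordinates, each a sum of $b$ fair signs. For any $y\in\mathbb R^r$, Hölder's inequality and the evenness of $b$ give

$$\begin{aligned}
P\{\|\hat A\sigma-y\|_\infty\le1\}&\le e^{r/2}Ee^{-\|\hat A\sigma-y\|^2/2}\le e^{r/2}E\prod_q|\cos\langle g,a_q\rangle|\\
&\le e^{r/2}\max_jE\prod_{q\in B_j}\cos^b\langle g,a_q\rangle=e^{r/2}\max_jEe^{-\|\hat A_j\xi\|^2/2}.
\end{aligned}$$

We have $\|\hat A_j\xi\|\ge\|\Pi\xi\|$ for an orthogonal projection $\Pi$ of rank $d$. By (F2) with $t=\log N$, the last expectation is at most

$$(Cb^{-1/2}\log N)^d+e^{-d\log^2N/2}\le N^{-\epsilon d/5}\le N^{-\epsilon^2r/30}.$$

The values of $V_{p_i}$ that make $p_i$ critical are covered by at most $3N^\alpha$ intervals of radius $N^{-\epsilon}\tau_{(i)}$, because $V_{p_i}$ is a half-integer. The sequence is thus critical with probability at most

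$$\big(3\sqrt e\,N^{\alpha-\epsilon^2/30}\big)^r\le N^{-2\alpha r}.$$

So the expected number of critical sequences is at most $N^{(1-2\alpha)r}$. On the event in (10) there are more than $N^{(1-\alpha)r}$ of them. Markov's inequality proves (10).

*Step 3: combining the two scales.* Put $\delta=10^{-6}$. Fix two sets $R_1,R_2$ of fewer than $r$ rows. Apply Step 1 to $R_1$ with $\epsilon=10^{-2}$, for which $\alpha=\delta$, and to $R_2$ with $\epsilon=\delta$. For each $p$, proceed as follows.

- If $\tau_p\le1/N$ for $R_1$, take $L_p,D_p,U_p,\tau_p$ from $R_1$ and put $t_p=1/2$.
- Otherwise take them from $R_2$ and put $t_p=\max\{N^\delta,N^{-\delta}\tau_p\}$.

In both cases $\tau_p\le N^\delta t_p$ and $\tau_p\le t_p^2$. A row that is critical for neither set satisfies $|V_p|\ge t_p$. By (10), with probability at least $1-2N^{-\rho-1}$, some pair $(R_1,R_2)$ satisfies

$$\#\{p:|V_p|<t_p\}\le2N^{1-c}.\tag{11}$$

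Add to $U_p$ all further columns outside $J(R_1)\cup J(R_2)$ with $|D_{pq}|>N^{-\delta}t_p$. There are at most $N^{4\delta}$ of these, so $|U_p|\le N^{0.03}$.

Let $J$ consist of $J(R_1)\cup J(R_2)$ and the columns that belong to more than $\nu=N^{0.04}$ of the sets $U_p$. Then $|J|\le2N^{0.99}$. In Steps 4 and 5, rows $p$ and columns $q$ range over the complement of $J$, and $U_p$ is replaced by $U_p\setminus J$. With this convention,

$$\max_{q\notin U_p}|D_{pq}|\le\frac{t_p}2,\qquad\sum_{q\notin U_p}D_{pq}^2\le N^{2\delta}t_p^2,\qquad\sum_{q\notin U_p}D_{pq}^2(1+|D_{pq}|)^2\le4t_p^4.\tag{12}$$

The last bound holds because the sums of $D_{pq}^2$ and of $D_{pq}^4$ are each at most $t_p^4$.

Put $e_p=0$ if $0<D_{pp}<t_p/2$, and $e_p=D_{pp}$ otherwise. For $p$ in $\mathcal P=\{p\notin J:e_p>0\}$, define

$$\kappa_p=64+\sum_{q\in U_p\setminus\{p\}}\min\{1,D_{pq}^2/e_p^2\}.$$

All these objects depend on $(R_1,R_2)$ but not on $\sigma$.

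*Step 4: concentration.* Fix also a possible value $y$ of the vector $(A_i\sigma)_{i\in R_1\cup R_2}$, and condition on the signs in $J$. Since $y$ determines $L_p\sigma$, there are constants $u_p$ such that, whenever $y$ is the actual value,

$$V_p=u_p+\sum_qD_{pq}\sigma_q.\tag{13}$$

We do not condition on $y$ being the actual value. Thus the signs outside $J$ remain independent.

Let $\mathcal T$ be an auxiliary random set that contains each row independently with probability $\pi=N^{-1/5}$. Put $B=\bigcup_{p\in\mathcal T}U_p$ and $\beta_q=P\{q\notin B\}\ge1-\pi\nu\ge1/2$. Define

$$\tilde V_p=u_p+e_p\sigma_p+\sum_{q\in U_p\setminus\{p\}}D_{pq}\sigma_q+\sum_{q\notin U_p}D_{pq}\sigma_q\frac{I\{q\notin B\}}{\beta_q},\qquad\zeta_p=\sigma_pI\{\tilde V_p>0\}.$$

Note that $\zeta_p$ does not depend on whether $p\in\mathcal T$.

Condition on $\mathcal T$ and on the signs outside $B$. For $p\in\mathcal T$, the variable $\zeta_p$ is a function of the signs in $U_p$. With $Z_p=\tilde V_p-e_p\sigma_p$, which is independent of $\sigma_p$, its mean is

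$$\tfrac12\big(P\{Z_p+e_p>0\}-P\{Z_p-e_p>0\}\big).$$

This is at most $\mu_p$, where $\mu_p=0$ for $p\notin\mathcal P$ and, by (F1), $\mu_p=C\kappa_p^{-1/2}$ for $p\in\mathcal P$. By (F4) and Hoeffding's lemma, for $\lambda>0$,

$$E\exp\Big\{\sum_{p\in\mathcal T}\big(\lambda\zeta_p-\lambda\mu_p-\lambda^2\nu/2\big)\Big\}\le1.$$

Let $E_{\mathcal T}$ denote expectation over $\mathcal T$ alone. Jensen's inequality yields

$$E\exp\Big\{\pi\sum_p\big(\lambda E_{\mathcal T}\zeta_p-\lambda\mu_p-\lambda^2\nu/2\big)\Big\}\le1.$$

Take $\lambda=N^{-0.1}$. By Markov's inequality, except with probability $\exp(-N^{0.61})$,

$$\sum_pE_{\mathcal T}\zeta_p\le\sum_p\mu_p+N^{0.94}+N^{0.91}.\tag{14}$$

There are at most $\exp(CN^{0.6}\log N)$ triples $(R_1,R_2,y)$. So (14) holds for all of them, except with probability $N^{-\rho-1}$.

Now fix $\sigma$, and let $y$ be the actual value. The last sum in $\tilde V_p$ has $E_{\mathcal T}$-mean $\sum_{q\notin U_p}D_{pq}\sigma_q$. Each factor $I\{q\notin B\}/\beta_q$ has variance at most $2\pi\nu$. Two such factors are independent unless their columns lie in a common set $U_{p'}$, so each is correlated with at most $\nu N^{0.03}$ factors. By (12), the variance of that sum is at most

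$$2\pi\nu^2N^{0.03+2\delta}t_p^2\le N^{-0.08}t_p^2.$$

Also $|e_p-D_{pp}|<t_p/2$. By (13) and Chebyshev's inequality,

$$\sigma_pI\{V_p>0\}\le E_{\mathcal T}\zeta_p+4N^{-0.08}\qquad\text{whenever }|V_p|\ge t_p.\tag{15}$$

*Step 5: the rank bound.* For $p,q\in\mathcal P$, put

$$H_{pq}=\prod_{a=0}^Q\frac{L_{pq}-a}{L_{pp}-a}.$$

This is well defined because $L_{pp}=-e_p<0$. The rows $L_p$ lie in a space of dimension less than $2r$. Thus $H$ is an entrywise product of $Q+1$ matrices of rank at most $2r$, and

$$\operatorname{rank}H\le(2r)^{Q+1}.$$

The diagonal entries of $H$ equal $1$. Since $A_{pq}\in\{0,\dots,Q\}$, the distances $|A_{pq}-a|$, in increasing order, are at most $0,1,\dots,Q$. Hence, for $q\ne p$ with $|D_{pq}|\le e_p$,

$$|H_{pq}|\le\prod_{a=0}^Q\frac{|D_{pq}|+a}{e_p+a}\le\frac{|D_{pq}|(1+|D_{pq}|)}{e_p(1+e_p)}\le\frac{|D_{pq}|}{e_p}.$$

Use the last bound for $q\in U_p$. For $q\notin U_p$, use the middle bound with (12) and $e_p\ge t_p/2$. This gives

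$$\sum_{q\in\mathcal P\setminus\{p\}}\min\{1,H_{pq}^2\}\le\kappa_p.\tag{16}$$

Suppose that $j\ge1$ indices have $\kappa_p\le\kappa$. Sample each of them independently with probability $1/(2\kappa)$. Retain a sampled $p$ if the sum in (16), restricted to sampled $q$, is less than $1$. By Markov's inequality, the expected number retained is at least $j/(4\kappa)$.

So $H$ has a principal submatrix of some order $s\ge j/(4\kappa)$, with trace $s$ and squared Frobenius norm at most $2s$. For any square matrix, the squared trace is at most the rank times the squared Frobenius norm. The submatrix therefore has rank at least $s/2$, and

$$j\le8\kappa(2r)^{Q+1}.$$

Thus the $j$-th smallest $\kappa_p$ is at least $j/(8(2r)^{Q+1})$. Summing over $j$,

$$\sum_p\mu_p\le Cr^{(Q+1)/2}\sum_{j\le N}j^{-1/2}\le C\sqrt{N\rho^{\,Q+1}}.\tag{17}$$

With probability at least $1-3N^{-\rho-1}\ge1-N^{-\rho}$, some pair $(R_1,R_2)$ satisfies both (11) and (14), with $y$ the actual value. On this event, (15) and (17) give

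$$\sum_{p=1}^N\sigma_pI\{V_p>0\}\le C\sqrt{N\rho^{\,Q+1}}+|J|+2N^{1-c}+N^{0.94}+N^{0.91}+4N^{0.92}.$$

This proves the lemma. □
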